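\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\qed}{\hfill$\blacksquare$}

\begin{document}
\title{A Short Proof of the Minimax Regret Rate for\\ Multi-Armed Bandits with Non-Stationary Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Suppose that the mean rewards of $K$ arms drift by a total of at most $V_T$ over $T$ epochs. Besbes, Gur and Zeevi identified $(KV_T)^{1/3}T^{2/3}$ as the order of the minimax regret against an oracle that always pulls the currently best arm. We give a short, self-contained proof of both halves of their theorem. The lower bound comes from one application of the inequality of arithmetic and geometric means. The upper bound comes from a restarted greedy policy that credits each arm with one large fictitious reward; its analysis consists of a pathwise inequality and a tail bound for a single arm. The two bounds have no logarithmic factors and match up to a numerical constant for all $K\ge2$, $T\ge1$ and $V_T\ge0$.
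\end{abstract}

\section{Introduction}

\paragraph*{Background and motivation.}
A decision-maker in a multi-armed bandit (MAB) problem learns about an arm only by pulling it. If the mean rewards drift, what has been learned also goes out of date. \citet{BGZ} quantified the resulting cost when the total drift is limited by a budget $V_T\in[K^{-1},K^{-1}T]$. Their main result is a characterization of the minimax regret in two halves: every policy incurs regret of order at least $(KV_T)^{1/3}T^{2/3}$ (their Theorem~1), and this order is attained up to a factor $(\log K)^{1/3}$ (their Theorem~2). They remark that the logarithm can be removed by a change of policy.

Their proof cuts the horizon into batches and, within a batch, invokes two results of \citet{Auer}: a relative-entropy lemma for the lower bound, and the regret guarantee of the Exp3 policy for the upper bound. The batching is elementary, and the difficulty lies in the two imported results.

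\paragraph*{Main contributions.}
We keep the batches and the hard instances of \citet{BGZ}, and replace each imported result by a direct argument of a few lines.

\emph{A lower bound from two means.} List the likelihoods of all reward strings under all choices of the good arm. The geometric mean of this list does not depend on the policy. After doubling the entries on which the policy errs, a comparison with the arithmetic mean bounds the probability of error.

\emph{An upper bound from one arm.} Give each arm a fictitious first reward and always pull an arm with the highest average. On every sample path, the real and fictitious rewards together amount to at least the number of pulls times the lowest average ever held by any one arm. It therefore suffices to study one good arm. We need no estimate for the other arms, and their drift does not enter this argument.

\emph{Sharp dependence on all parameters.} One calculation covers all $K$, $T$ and $V_T$. It removes the logarithm, and it makes precise how the constant in the original upper bound depends on $K$ (Remark~\ref{rem:K}).

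\paragraph*{Further contrast with related work.}
The earlier upper bounds known to us follow one of two routes. The first restarts an adversarial policy, and so needs randomization, importance weighting and a potential function. With Exp3 it loses a logarithm. The sharp rate is reached with an implicitly normalized policy and its convex-analytic treatment \citep{AB,ZS}. The second route uses confidence bounds for all arms. With a union bound it loses logarithms in $T$ \citep{CSZ}. \citet{WS} reach the sharp rate by adapting the MOSS policy of \citet{AB}, whose analysis uses peeling over sample sizes and counts the pulls of each arm according to its gap. None of these devices is used in our proof.

Our index is not new. Optimistic initial values are a textbook heuristic \citep{SB}, and \citet{SZZ} obtain stationary regret $O(\sqrt{KT\log T})$ with a bonus inversely proportional to the number of pulls. The closest work is \citet{ZLW}, who study a family of indices containing ours for stationary Bernoulli arms. They also use index minima and boundary crossing, and their main theorem, which is asymptotic in the size of the fictitious reward, has counterparts of the two loss terms in our inequality~\eqref{eq:batch}. Integrating the tail of the best arm's lowest index is a step in the analysis of MOSS \citep[Chapter~9]{LS}, and looking at an arm's last pull is standard for index policies. What we add is the combination~\eqref{eq:path}--\eqref{eq:batch}, which is non-asymptotic and assumes something about the means of only one arm.

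The lower bound argument of \citet{Auer} was streamlined by \citet{GMS} and \citet[Chapter~2]{Sliv}. These versions still decompose a relative entropy and apply Pinsker's inequality. Our inequality~\eqref{eq:amgm} is of Fano type (cf.\ \citealt{Fano}), and the product identity behind it is a multiplicative form of the fact, used in all these proofs, that the numbers of pulls add up to the elapsed time. We have not seen this derivation elsewhere.

\paragraph*{Structure of the paper.}
\S\ref{sec:form} fixes the model. \S\ref{sec:main} states the two bounds and deduces the theorem of \citet{BGZ}. The Appendix contains complete proofs.

\section{Problem Formulation}\label{sec:form}

There are $K\ge2$ arms and $T\ge1$ epochs. At epoch $t$, arm $k$ offers a random reward $X_t^k\in[0,1]$ with mean $\mu_t^k$. The reward distributions are fixed in advance, and rewards at different epochs are independent. We write $\mu_t^*=\max_k\mu_t^k$.

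\paragraph*{Policies and regret.}
A policy $\pi$ chooses an arm $\pi_t$ as a function of the rewards it has observed before epoch $t$ and of an independent random seed $U$. It then observes $X_t^{\pi_t}$. Its regret is
\[
R^\pi(\mu,T)\;=\;\sum_{t=1}^T\E\big[\mu_t^*-\mu_t^{\pi_t}\big]\;=\;\sum_{t=1}^T\big(\mu_t^*-\E X_t^{\pi_t}\big).
\]

\paragraph*{Budget of variation and minimax regret.}
For $V_T\ge0$, let $\cR^\pi(V_T,T)$ be the supremum of the regret over all reward distributions with
\[
\sum_{t=1}^{T-1}\max_k\big|\mu_{t+1}^k-\mu_t^k\big|\;\le\;V_T,
\]
and let $\cR^*(V_T,T)=\inf_\pi\cR^\pi(V_T,T)$. Policies may depend on $K$, $T$ and $V_T$.

\paragraph*{Rate and batches.}
Both bounds use the quantities
\begin{equation}\label{eq:rho}
\rho=\min\left\{1,\;\max\left\{\Big(\frac{KV_T}{T}\Big)^{1/3},\Big(\frac KT\Big)^{1/2}\right\}\right\},
\qquad \Delta=\left\lceil\frac K{\rho^2}\right\rceil,
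\qquad m=\left\lceil\frac T\Delta\right\rceil .
\end{equation}
The batches $\cT_1,\dots,\cT_m$ are the consecutive intervals of $\Delta$ epochs, the last one being cut off at $T$.

\section{Analysis of the Minimax Regret}\label{sec:main}

\subsection{Lower bound}

\begin{theorem}\label{thm:low}\textbf{\textup{(Lower bound for all policies)}}
For all $K\ge2$, $T\ge1$ and $V_T\ge0$, every policy $\pi$ satisfies
\[
\cR^\pi(V_T,T)\;\ge\;\rho T/20,
\]
even if rewards are restricted to be Bernoulli.
\end{theorem}

\paragraph*{Key idea in the proof of Theorem~\ref{thm:low}.}
In each batch a randomly chosen good arm has mean $\frac12+\varepsilon$, and the others have mean $\frac12$. Relative to fair coins, an observation multiplies the likelihood of exactly one of the $K$ hypotheses by $1\pm2\varepsilon$. The policy chooses which hypothesis receives the factor, but this choice has no effect on the product of the $K$ likelihoods.

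\subsection{Rate optimal policy}

The following deterministic policy acts as if every arm had paid $1+c$ once at the start of each batch.

\medskip
\noindent\rule{\textwidth}{0.4pt}

\noindent\textbf{Restarted Greedy.} Inputs: a batch size $\Delta$ and a number $c>0$. At each epoch $t$:
\begin{enumerate}
\item Let $N_t^k$ be the number of pulls of arm $k$ in the current batch before epoch $t$, and let $S_t^k$ be the total reward from those pulls.
\item Pull the first arm that maximizes the index
\[
I_t^k=\frac{1+c+S_t^k}{1+N_t^k}.
\]
\end{enumerate}
\noindent\rule{\textwidth}{0.4pt}

\begin{theorem}\label{thm:up}\textbf{\textup{(Matching upper bound)}}
For all $K\ge2$, $T\ge1$ and $V_T\ge0$, Restarted Greedy with $\Delta$ as in~\eqref{eq:rho} and $c=1/(4\rho)$ satisfies
\[
\cR^\pi(V_T,T)\;\le\;5\rho T.
\]
\end{theorem}

Thus $\cR^*(V_T,T)\asymp\rho T$, uniformly in all parameters. For $V_T\in[K^{-1},K^{-1}T]$, substituting~\eqref{eq:rho} gives the characterization of \citet{BGZ}:
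\begin{equation}\label{eq:main}
\frac1{20}(KV_T)^{1/3}T^{2/3}\;\le\;\cR^*(V_T,T)\;\le\;\bar C\,(KV_T)^{1/3}T^{2/3}.
\end{equation}
One may take $\bar C=5$ if $V_T^2T\ge K$, because the maximum in~\eqref{eq:rho} is then attained by its first term. One may take $\bar C=5\sqrt K$ on the whole range, because $KV_T\ge1$ implies $\sqrt T\le(KV_T)^{1/3}T^{2/3}$.

\begin{remark}\label{rem:K}\textbf{\textup{(Dependence on the number of arms)}}
{\rm The original upper bound is stated with an absolute constant independent of $T$ and $V_T$. On the whole range, no policy admits a constant that is also independent of $K$. Indeed, for $T=K$ and $V_T=2/K$, Theorem~\ref{thm:low} gives regret at least $K/20$, whereas $(V_TK\log K)^{1/3}T^{2/3}=(2\log K)^{1/3}K^{2/3}$. The term $\sqrt{K/T}$ in~\eqref{eq:rho} is exactly the correction needed. It is the familiar stationary rate, and it also appears in later bounds such as that of \citet{Zhang}.}
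\end{remark}

\subsection{Further extensions and discussion}

\paragraph*{Relation to stationary MAB problems.}
When $V_T=0$, take a single batch and $c=\sqrt{T/(8K)}$. Inequality~\eqref{eq:batch} then bounds the regret by $\sqrt{KT/2}+K$. The classical minimax rate of \citet{AB} for stochastic bandits is therefore a by-product of the proof.

\paragraph*{Relation to the original policy.}
\citet{BGZ} attain their upper bound with a different policy, Rexp3. It resets weights $w_t^k$ to $1$ at the start of each batch and pulls arm $k$ with probability $p_t^k=(1-\gamma)w_t^k/W_t+\gamma/K$, where $W_t=\sum_kw_t^k$. It then multiplies the weight of the pulled arm by $e^{y_t}$, where $y_t=\gamma X_t^{\pi_t}/(Kp_t^{\pi_t})$. This policy plays no part in the proof of~\eqref{eq:main}. For completeness we also recover its guarantee, by inserting the calculation of \citet{Auer} into the proof of Theorem~\ref{thm:up}. We claim no novelty for this addendum.

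\begin{theorem}\label{thm:rexp}\textbf{\textup{(The guarantee for Rexp3)}}
Let $V_T\in[K^{-1},K^{-1}T]$ and $\kappa=K\log K$. Rexp3 with $\Delta=\lceil\kappa^{1/3}(T/V_T)^{2/3}\rceil$ and $\gamma=\min\{1,\sqrt{\kappa/((e-1)\Delta)}\}$ satisfies
\[
\cR^\pi(V_T,T)\;\le\;\Big(6+2\big(\kappa/(V_T^2T)\big)^{1/3}\Big)\,(\kappa V_T)^{1/3}T^{2/3}.
\]
The first factor is at most $8$ if $V_T^2T\ge\kappa$, and at most $6+2K(\log K)^{1/3}$ in all cases.
\end{theorem}

\appendix
\section{Proofs of main results}

\paragraph*{Proof of Theorem~\ref{thm:low}.}
We draw the means at random and show that, at every epoch, the policy misses the best arm with probability at least $1/5$.

\medskip\noindent\textbf{Step 1 (Preliminaries).}
Let $\varepsilon=\rho/4$. For each batch, draw a good arm uniformly and independently. Rewards are Bernoulli, with mean $\frac12+\varepsilon$ for the good arm and $\frac12$ for the others. The variation is at most $(m-1)\varepsilon$, which is zero if $m=1$. If $m\ge2$, then $T>K/\rho^2$, so~\eqref{eq:rho} forces $\rho^3\le KV_T/T$, and
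\[
(m-1)\varepsilon\;\le\;\rho T/\Delta\;\le\;\rho^3T/K\;\le\;V_T .
\]

\noindent\textbf{Step 2 (Single epoch analysis).}
Fix an epoch $t$. Let $G$ be the good arm of its batch, and let $n\le\Delta-1$ be the number of earlier epochs in that batch. Condition on $U$ and on all previous batches. Then $G$ is still uniform, and the string $x\in\{0,1\}^n$ of rewards observed so far in the batch determines both the arms $a_1(x),\dots,a_n(x)$ that produced them and the next arm $\pi_t=a(x)$. Multiplying the probabilities of the successive rewards gives
\[
\PP\{G=k,\ x\text{ is observed}\}=\frac{L(k,x)}{K2^n},
\qquad\text{where}\quad
L(k,x)=\prod_{i:\,a_i(x)=k}\big(1+2\varepsilon(2x_i-1)\big).
\]
The $K2^n$ numbers $L(k,x)$ therefore have arithmetic mean $1$. Their geometric mean is $(1-4\varepsilon^2)^{n/(2K)}$, because each pull belongs to exactly one arm:
\[
\prod_x\prod_kL(k,x)\;=\;\prod_x\prod_{i=1}^n\big(1+2\varepsilon(2x_i-1)\big)\;=\;(1-4\varepsilon^2)^{n2^{n-1}} .
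\]
Now double every $L(k,x)$ with $k\ne a(x)$. The arithmetic mean becomes $1+\PP\{\pi_t\ne G\}$, and the geometric mean is multiplied by $2^{(K-1)/K}\ge\sqrt2$. By the inequality between the two means,
\begin{equation}\label{eq:amgm}
1+\PP\{\pi_t\ne G\}\;\ge\;\sqrt{2\,(1-4\varepsilon^2)^{n/K}} .
\end{equation}
The right side is deterministic, so~\eqref{eq:amgm} also holds without the conditioning.

\medskip\noindent\textbf{Step 3 (Regret along the horizon).}
Since $n/K\le1/\rho^2$ and $\rho\le1$, Bernoulli's inequality gives $(1-4\varepsilon^2)^{n/K}\ge(1-\rho^2/4)^{1/\rho^2}\ge3/4$. Hence $\PP\{\pi_t\ne G\}\ge\sqrt{3/2}-1>1/5$ at every epoch. Each miss costs $\varepsilon$, so the regret averaged over the good arms is at least $\varepsilon T/5=\rho T/20$. Some choice of the good arms yields at least this average.\qed

\paragraph*{Proof of Theorem~\ref{thm:up}.}
We use two textbook facts.\footnote{For (H), the function $\lambda\mapsto\log\E e^{\lambda(\E X-X)}$ and its derivative vanish at $0$. Its second derivative is the variance of a distribution on $[0,1]$, hence at most $1/4$. For (V), stop the process when it first reaches $b$ and apply Markov's inequality.}
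\begin{itemize}
\item[(H)] If $X\in[0,1]$, then $\E e^{\lambda(\E X-X)}\le e^{\lambda^2/8}$ for all real $\lambda$ \citep{Hoef}.
\item[(V)] A nonnegative supermartingale that starts at $1$ ever reaches or exceeds $b>0$ with probability at most $1/b$ \citep{Ville}.
\end{itemize}

\noindent\textbf{Step 1 (Preliminaries).}
Fix a batch $\cT_j$, of length $n\le\Delta$. Let $v_j$ be the variation within it, so that $\sum_jv_j\le V_T$. Let $g$ be an arm attaining $\max_k\max_{t\in\cT_j}\mu_t^k$, and put $\theta=\min_{t\in\cT_j}\mu_t^g$. The means of arm $g$ in the batch differ by at most $v_j$, so
\begin{equation}\label{eq:oracle}
\sum_{t\in\cT_j}\mu_t^*\;\le\;n\theta+\Delta v_j .
\end{equation}

\noindent\textbf{Step 2 (Single batch analysis).}
Let $Z=\min_{t\in\cT_j}I_t^g$. Suppose that arm $k$ is pulled $n_k$ times in the batch and pays $s_k$ in total. At its last pull $t$ we have $1+N_t^k=n_k$, $S_t^k\le s_k$ and $I_t^k\ge I_t^g\ge Z$. Thus $1+c+s_k\ge n_kZ$, which is also true if $n_k=0$. Summing over $k$ gives, on every sample path,
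\begin{equation}\label{eq:path}
\sum_{t\in\cT_j}X_t^{\pi_t}\;\ge\;nZ-K(1+c).
\end{equation}
To bound $Z$, fix $x>0$ and put
\[
M_t=\exp\big\{8x\big[(\theta-x)N_t^g-S_t^g\big]\big\},\qquad t\in\cT_j .
\]
This process starts at $1$ and changes only when $g$ is pulled. It is then multiplied by $e^{8x(\theta-X_t^g)-8x^2}$, whose conditional mean is at most $1$ by (H) and $\theta\le\mu_t^g$. So $M_t$ is a supermartingale. If $I_t^g\le\theta-x$, then $1+c+S_t^g\le(\theta-x)N_t^g+1$, that is, $M_t\ge e^{8cx}$. By (V), $\PP\{\theta-Z\ge x\}\le e^{-8cx}$. Integrating over $x>0$ gives $\theta-\E Z\le1/(8c)$, and~\eqref{eq:path} yields
\begin{equation}\label{eq:batch}
\E\sum_{t\in\cT_j}X_t^{\pi_t}\;\ge\;n\theta-\frac n{8c}-K(1+c).
\end{equation}

\noindent\textbf{Step 3 (Regret along the horizon).}
The regret never exceeds $T$, so we may assume $\rho<1$. Then~\eqref{eq:rho} gives $V_T\le\rho^3T/K$ and $\rho^2T/K\ge1$. Also $\Delta\le2K/\rho^2$ and $m\le\lceil\rho^2T/K\rceil\le2\rho^2T/K$. Therefore
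\[
R^\pi(\mu,T)\;\stackrel{(a)}{\le}\;\Delta V_T+\frac T{8c}+mK(1+c)
\;\stackrel{(b)}{\le}\;2\rho T+\frac{\rho T}2+2\rho^2T+\frac{\rho T}2\;\le\;5\rho T,
\]
where (a) subtracts~\eqref{eq:batch} from~\eqref{eq:oracle} and sums over the batches, and (b) uses the preceding estimates and $c=1/(4\rho)$.\qed

\section{Proof of the addendum on Rexp3}

\paragraph*{Proof of Theorem~\ref{thm:rexp}.}
Put $r=(\kappa V_T/T)^{1/3}$, so that $\kappa/r^2\le\Delta\le2\kappa/r^2$ and $\gamma\le r$. If $\gamma=1$, the regret is at most $T\le rT$. Otherwise $\gamma\ge r/2$. Fix a batch of Rexp3 and define $n,g,\theta$ as in~\eqref{eq:oracle}, which holds for any batch size. Since $y_t\in[0,1]$, we have $e^{y_t}-1\le y_t+y_t^2$. Hence, with $W_{t+1}$ taken before any reset,
\[
\log\frac{W_{t+1}}{W_t}\;\le\;\frac{p_t^{\pi_t}}{1-\gamma}\,(y_t+y_t^2)\;\le\;\frac{\gamma}{K(1-\gamma)}\big(X_t^{\pi_t}+y_t\big).
\]
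Here $\E y_t\le\gamma$. The total weight starts at $K$, and the logarithm of the final weight of $g$ has mean at least $\gamma n\theta/K$. Summing over the batch and taking expectations therefore gives $\E\sum_tX_t^{\pi_t}\ge n\theta-2\gamma n-\kappa/\gamma$. Using this in place of~\eqref{eq:batch},
\[
R^\pi(\mu,T)\;\le\;\Delta V_T+2\gamma T+\Big(\frac T\Delta+1\Big)\frac\kappa\gamma\;\le\;6rT+\frac{2\kappa}r .
\]
This is the stated bound, since $\kappa/r=rT\,(\kappa/(V_T^2T))^{1/3}$.\qed

\end{document}
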